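# The Exact Learning-Rate Condition for Convergence of Multi-Objective Actor Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective actor-critic methods can avoid preference weights by following the minimum-norm combination of the objective gradients. Amidzadeh (2023) analyzed this update for strongly convex losses, under a learning-rate bound that depends on the iterates. We remove both requirements and determine exactly which learning rates make the iterates converge. For smooth, convex, coercive losses, noise of bounded variance and learning rates $\mu_i\le 1/L$ with divergent sum, the condition is
$$\sum_i \mu_i^2(\mu_0+\dots+\mu_i)<\infty .$$
If it holds, the iterates converge almost surely and in mean square to a weakly Pareto optimal point. If it fails, they oscillate forever on some problem with two objectives and two parameters. For $\mu_i\asymp i^{-a}$ the threshold is thus $a>2/3$, whereas $a>1/2$ suffices for one objective. For strongly convex losses we prove a mean-square rate $O(1/i)$ to the limit, with a lower bound of the same order. The convergence for exponents above $2/3$ and the rate $O(1/i)$ extend to an update that uses one episode per iteration and no exact gradients.

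## 1 Introduction

An agent with several competing rewards usually has a continuum of Pareto optimal policies. The multiple-gradient method (Fliege & Svaiter, 2000; Désidéri, 2012) seeks one of them without fixing a trade-off in advance. Under noise, approaching the Pareto set and settling on one policy are different properties, because the iterates may keep moving along the set.

Without noise, convergence to a single point for convex objectives is classical (Graña Drummond & Svaiter, 2005; Attouch et al., 2015). The proofs use a point that dominates the entire trajectory, and noise destroys this argument. Mercier et al. (2018) give almost sure and mean-square results for a stochastic variant. Liu & Vicente (2024) point out that these rest on strong assumptions and that the sampled direction is biased. They bound weighted optimality gaps, but need a bounded domain, Lipschitz weights and vanishing gradient errors. Yang et al. (2023) obtain Pareto criticality with growing sample sizes. Zhou et al. (2022) and Fernando et al. (2023) control the bias by averaging weights and gradients, respectively. Xu et al. (2025) give an $O(1/i)$ bound on a weighted gap under strong convexity, assuming bounded objective values. Chen (2026) obtains stationarity rates that match single-objective ones. However, bounds on gaps or stationarity do not show that the iterates converge.

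Amidzadeh (2023) considers the iterates of a multi-objective advantage actor-critic algorithm, MO-A2C. Theorem 4.1 of that paper states a contraction in mean toward a Pareto solution $\theta^*$. It assumes strong convexity, linearly independent gradients, and a learning rate bounded by an expected stationarity measure. Even then, the statement cannot hold for a fixed $\theta^*$, since the limit can be random (Section 5.1).

In this paper, we compare the iterates with a martingale: the conditional expectation of one of their own cluster points. This extends the stochastic quasi-Fejér method (Combettes & Pesquet, 2015; Pischke & Powell, 2026), whose reference points lie in a fixed solution set. Our contributions are the following.

(1) We give a necessary and sufficient learning-rate condition for convergence of the iterates with convex losses. We know of no earlier convergence theorem for these iterates under mere convexity and non-vanishing noise, and of no earlier example showing that the Robbins–Monro conditions are insufficient for them.

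(2) For strongly convex losses, we replace the earlier contraction by a valid one and obtain the exact order $1/i$ for the mean-square distance to the limit.

(3) We extend the positive results to a biased critic (convex case) and to an update based on averaged gradients (both cases).

**Notations**: $\Delta$ is the probability simplex in $\mathbb R^r$, and $J_\lambda=\sum_j\lambda_jJ_j$ for $\lambda\in\Delta$. The matrix $\nabla\mathbf J$ has columns $\nabla J_1,\dots,\nabla J_r$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The history before iteration $i$ is $\mathcal F_i$, and $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$. Learning rates are positive and deterministic, and
$$S_i=\sum_{k\le i}\mu_k,\qquad V_i=\sum_{k\ge i}\mu_k^2 .$$

## 2 Background

### 2.1 Multi-Objective Markov Decision Process

Consider a Markov decision process with $r$ rewards and a policy $\pi_\theta$, $\theta\in\mathbb R^n$. The loss $J_j(\theta)$ is the negative expected return for reward $j$. A parameter is *weakly Pareto optimal* if no parameter has all its losses strictly smaller. It is *Pareto optimal* if no parameter lowers one loss without raising another. A minimizer of any $J_\lambda$ is weakly Pareto optimal, and a unique minimizer is Pareto optimal.

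### 2.2 A2C Gradients

At iteration $i$, the agent runs an episode with $\pi_{\theta^i}$. Combining the score function with the critic's advantage estimates gives an $\mathcal F_{i+1}$-measurable estimate $\hat G_i$ of $\nabla\mathbf J(\theta^i)$. As in Amidzadeh (2023), the environment and the critic enter the analysis only through the first two conditional moments of $\hat G_i$.

## 3 Multi-Objective A2C Algorithm

The actor relies on the following standard fact. It is the optimality condition for projecting the origin onto a convex hull.

**Lemma 3.1** (Fliege & Svaiter, 2000; Désidéri, 2012). *If $\alpha$ minimizes $\|M\alpha\|$ over $\Delta$ and $q=M\alpha$, then $\langle M\lambda,q\rangle\ge\|q\|^2$ for all $\lambda\in\Delta$.*

We study two updates of the form
$$\theta^{i+1}=\theta^i-\mu_i(q_i+\xi_i),\qquad q_i=M_i\alpha_i,\qquad \alpha_i\in\operatorname*{argmin}_{\alpha\in\Delta}\|M_i\alpha\|. \tag{1}$$
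Here $\theta^i$, $M_i$ and $\alpha_i$ are $\mathcal F_i$-measurable, $\mathbb E_i\xi_i=0$, and initial values are square integrable. Let $e_i$ be the largest column norm of $M_i-\nabla\mathbf J(\theta^i)$, and let $\epsilon_i=(\mathbb Ee_i^2)^{1/2}$.

### 3.1 MO-Actor with Expected Weights

The update in the theorem of Amidzadeh (2023) takes its weights from the expected gradients and steps along the sampled ones:
$$M_i=\mathbb E_i\hat G_i,\qquad \theta^{i+1}=\theta^i-\mu_i\hat G_i\alpha_i . \tag{2}$$
This is (1) with $\xi_i=(\hat G_i-M_i)\alpha_i$.

### 3.2 MO-Actor with Averaged Gradients

Expected gradients are unavailable in practice, so we also consider
$$M_{i+1}=(1-\beta_i)M_i+\beta_i\hat G_i,\qquad \theta^{i+1}=\theta^i-\mu_iM_i\alpha_i . \tag{3}$$
This is (1) with $\xi_i=0$. It is the gradient tracking of Fernando et al. (2023), with the weights solved exactly as in Chen (2026). The implementation in Amidzadeh (2023) uses the average for the weights only, and we do not analyze that variant.

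## 4 Convergence Analysis of MO-A2C Algorithm

We use three assumptions.

**Assumption 1:** $\mathbb E_i\hat G_i=\nabla\mathbf J(\theta^i)$.

**Assumption 2:** Each $J_j$ is convex, has an $L$-Lipschitz gradient, and tends to infinity as $\|\theta\|\to\infty$.

**Assumption 3:** Each column $g$ of $\hat G_i-\mathbb E_i\hat G_i$ satisfies $\mathbb E_i\|g\|^2\le\sigma^2$.

Each follows from the assumption with the same number in Amidzadeh (2023), taking $\sigma^2=\|\mathbf B\|$ for the covariance bound $\mathbf B$ used there. Assumption 3 gives $\mathbb E_i\|\xi_i\|^2\le\sigma^2$.

**Theorem 4.1.** *Let $L,\sigma>0$, $\mu_i\le1/L$ and $\sum_i\mu_i=\infty$. Consider update (2) and the condition*
$$\sum_i\mu_i^2S_i<\infty. \tag{4}$$

*(a) Under Assumptions 1–3 and (4), $\theta^i$ converges almost surely and in mean square to a random weakly Pareto optimal point $\theta^\infty$. Assumption 1 may be replaced by the bias conditions $\sum_i\mu_i\epsilon_i<\infty$ and $\sum_i\mu_iS_i\epsilon_i^2<\infty$.*

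*(b) If (4) fails, there is a problem with $n=r=2$ satisfying Assumptions 1–3 on which every sample path is bounded and has two cluster points at distance one. The iterates do not converge in probability either.*

*(c) Let $\mu_i=\mu_0(i+1)^{-a}$ with $1/2<a<2/3$, and let $\varepsilon\in(0,1)$. There is a problem with $n=r=2$ satisfying Assumptions 1–3, with additive i.i.d. Gaussian noise, on which the iterates fail to converge with probability at least $1-\varepsilon$.*

*Proof.* See Appendices A and B. ∎

The series in (4) equals $\sum_i\mu_iV_i$, which explains its role. Noise after time $i$ can raise the expected losses by order $V_i$. The limit therefore dominates $\theta^i$ only up to that error, and the error acts with weight $\mu_i$.

**Corollary 4.1.** *Let $\mu_i=\mu_0(i+1)^{-a}$ with any $\mu_0>0$ and $0<a\le1$. Update (2) converges almost surely on every problem satisfying Assumptions 1–3, for all values of $L$ and $\sigma$, if and only if $a>2/3$.*

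*Proof.* We have $S_i\asymp i^{1-a}$ for $a<1$ and $S_i\asymp\log i$ for $a=1$. So (4) is equivalent to $a>2/3$. In that case, apply part (a) from an index after which $\mu_i\le1/L$. The iterate at that index is square integrable, since gradients grow at most linearly. Otherwise apply part (b) with $L=1/\mu_0$. ∎

In particular, such a schedule gives convergence under every positive rescaling of the rewards, although the limit may depend on the scaling.

For rates, we use the dual form of the merit function of Tanabe et al. (2024):
$$u(\theta)=\min_{\lambda\in\Delta}\big(J_\lambda(\theta)-\min J_\lambda\big),\qquad U_i=\mathbb E\,u(\theta^i).$$

**Theorem 4.2.** *Let Assumptions 1–3 hold with $\gamma$-strongly convex losses, and put $\kappa=L/\gamma$. Let $\mu_i\le1/L$, $\sum_i\mu_i=\infty$ and $V_0<\infty$. Then update (2) converges almost surely and in mean square to a Pareto optimal point $\theta^\infty$, and*
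$$U_{i+1}\le(1-\gamma\mu_i)U_i+\tfrac12L\sigma^2\mu_i^2,\qquad \mathbb E\|\theta^i-\theta^\infty\|^2\le\frac8\gamma U_i+2\kappa\sigma^2V_i. \tag{5}$$
*For $\mu_i=2/(\gamma(i+2\kappa))$ and $i\ge1$,*
$$\mathbb E\|\theta^i-\theta^\infty\|^2\le\frac{32\kappa^2U_0}{\gamma i^2}+\frac{24\kappa\sigma^2}{\gamma^2i}. \tag{6}$$
*For each schedule as above, some such problem has $\mathbb E\|\theta^i-\theta^\infty\|^2=\sigma^2V_i$ for all $i$. Hence the order $1/i$ in (6) is exact.*

*Proof.* See Appendix C. ∎

**Theorem 4.3.** *Consider update (3) under Assumptions 1–3.*

*(a) Let $\mu_i=\mu_0(i+1)^{-a}$ and $\beta_i=(i+1)^{-b}$, where $\mu_0\le1/L$ and $2-2a<b<a<1$. Such a $b$ exists for every $a\in(2/3,1)$. Then $\theta^i$ converges almost surely and in mean square to a weakly Pareto optimal point.*

*(b) Let the losses be $\gamma$-strongly convex. Put $i_0=64\sqrt r\,\kappa$, $\mu_i=16/(\gamma(i+i_0))$ and $\beta_i=i_0/(i+i_0)$. Then $\theta^i$ converges almost surely to a Pareto optimal point $\theta^\infty$, and $\mathbb E\|\theta^i-\theta^\infty\|^2=O(1/i)$.*

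*Proof.* See Appendix D. ∎

## 5 Examples

### 5.1 The Limit Can Be Random

Write $\theta=(w,z)$ and take $J_{1,2}=\frac12(w\mp1)^2+\frac12z^2$, $\theta^0=(0,2)$ and $\mu_i=1/(2i+2)$. At iteration $0$, add the same vector $(\pm1,0)$, with a fair sign, to both gradients. Add no noise afterwards. Then $L=\gamma=1$, $\|\mathbf B\|=2$, and
$$z_i^2=4\prod_{k=1}^i\Big(1-\frac1{2k}\Big)^2\ge\frac1{i+1}.$$
The learning-rate condition of Amidzadeh (2023) reads $\mu_i\le\min\{1,z_i^2/2\}$ here, so it holds. The limit is $(\pm\frac12,0)$ with equal probabilities. Thus the iterates do not converge in mean to any fixed $\theta^*$.

### 5.2 Losses That Produce Oscillation

Call $h:\mathbb R\to[0,1]$ *admissible* if it has a 1-Lipschitz derivative. For admissible $h_+,h_-$ and $W>0$, define
$$J_{1,2}(w,z)=\frac L{20}\Big[6\big(w\mp(W+1)\big)^2+6\big(|z|-\tfrac12\big)_+^2+h_+(w)\big(1-\cos(z-\tfrac12)\big)+h_-(w)\big(1-\cos(z+\tfrac12)\big)\Big]. \tag{7}$$
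For $|w|\le W$, the weights cancel the gradient in $w$, so $w_i$ is a martingale. The terms $h_\pm(w_i)$ pull $z_i$ toward $\pm\frac12$. In Appendix B we build $h_\pm$ from ever finer bumps. The sequence $w_i$ converges, but it visits bumps of the two kinds in turn and keeps $z_i$ oscillating.

## 6 Conclusion

Condition (4) characterizes the learning rates for which the MO-A2C actor update converges on all smooth, convex, coercive problems. Under strong convexity, the Robbins–Monro conditions suffice and the mean-square error has order $1/i$ for a suitable schedule.

The counterexamples belong to the class defined by Assumptions 1–3, and we have not realized them as specific decision processes. The noise in Theorem 4.1(b) depends on the history. The endpoint $a=2/3$ for i.i.d. Gaussian noise, and the necessity of $a>2/3$ for update (3), remain open.

# Supplementary Material

## A Lemmas Needed for Theorem 4.1

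We use the theorem of Robbins & Siegmund (1971) in this form. If $X_i,\eta_i\ge0$ are adapted, $\mathbb E_iX_{i+1}\le X_i+\eta_i$ and $\sum_i\mathbb E\eta_i<\infty$, then $X_i$ converges almost surely to a finite limit.

Lemmas A.1–A.3 concern the general iteration (1), under Assumption 2, $\mu_i\le1/L$, $\mathbb E_i\|\xi_i\|^2\le\sigma^2$ and $\epsilon_i<\infty$. All iterates are then square integrable, by induction. For $N\le\infty$, put
$$\delta_i=\mu_ie_i^2+\tfrac12L\sigma^2\mu_i^2,\qquad K_N=1+\Big(\sum_{i<N}\mu_i\epsilon_i\Big)^2+\sum_{i<N}\mu_iS_i(\mu_i+\epsilon_i^2).$$
Constants $C$ do not depend on $N$ or $i$. Since $S_i\ge\mu_0$, both $\sum_{i<N}\mu_i^2$ and $\sum_{i<N}(1+S_i)\mathbb E\delta_i$ are at most $CK_N$.

The first lemma is the usual inexact descent inequality; compare Chen (2026).

**Lemma A.1.** *For every $j$,*
$$\mathbb E_iJ_j(\theta^{i+1})\le J_j(\theta^i)-\tfrac14\mu_i\|q_i\|^2+\delta_i .$$
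*If $e_i=0$, the factor $\frac14$ can be replaced by $\frac12$.*

*Proof.* Lemma 3.1 gives $\langle\nabla J_j(\theta^i),q_i\rangle\ge\|q_i\|^2-e_i\|q_i\|$. By smoothness, the conditional expected change of $J_j$ is at most
$$-\mu_i\|q_i\|^2+\mu_ie_i\|q_i\|+\tfrac12L\mu_i^2(\|q_i\|^2+\sigma^2).$$
Now use $L\mu_i\le1$ and $e_i\|q_i\|\le e_i^2+\frac14\|q_i\|^2$. ∎

**Lemma A.2.** *For finite $N$,*
$$\sum_{i<N}\mu_i\mathbb E\|q_i\|^2+\mathbb E\max_{i\le N}\|\theta^i\|^2\le CK_N .$$

*Proof.* The first term is bounded by summing Lemma A.1, since $J_1$ is bounded below.

Choose $R$ such that $J_j(\theta)\ge J_j(0)$ for all $j$ whenever $\|\theta\|\ge R$. By convexity, $\langle\nabla J_j(\theta),\theta\rangle\ge0$ for these $\theta$. Let $v_i=\theta^i-\Pi\theta^i$, where $\Pi$ projects onto the ball of radius $R$. The vector $v_i$ vanishes inside the ball and is a positive multiple of $\theta^i$ outside it. Hence $\langle v_i,q_i\rangle\ge-e_i\|v_i\|$. Since $\|v_{i+1}\|\le\|\theta^{i+1}-\Pi\theta^i\|$,
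$$\|v_{i+1}\|^2\le\|v_i\|^2+2\mu_ie_i\|v_i\|-2\mu_i\langle v_i,\xi_i\rangle+\mu_i^2\|q_i+\xi_i\|^2 .$$
Let $P^2=\mathbb E\max_{i\le N}\|v_i\|^2$, which is finite. Sum the inequality, take the maximum, and apply Cauchy–Schwarz and Doob's $L^2$ inequality:
$$P^2\le\mathbb E\|v_0\|^2+2P\sum_{i<N}\mu_i\epsilon_i+4\sigma P\Big(\sum_{i<N}\mu_i^2\Big)^{1/2}+\sum_{i<N}\mu_i^2(\mathbb E\|q_i\|^2+\sigma^2).$$
The right side is at most $CP\sqrt{K_N}+CK_N$, so $P^2\le CK_N$. Finally, $\|\theta^i\|\le R+\|v_i\|$. ∎

The next lemma is the main step.

**Lemma A.3.** *(i) For finite $N$, $\sum_{i<N}\mu_iS_i\mathbb E\|q_i\|^2\le CK_N$.*

*(ii) If $K_\infty<\infty$ and $\sum_i\mu_i=\infty$, then $\theta^i$ converges almost surely and in mean square. Almost surely, its limit minimizes some $J_\lambda$.*

*Proof.* **Choice of the reference point.** For (i), let $Y=\theta^N$.

For (ii), let $N=\infty$. Lemma A.2 shows that $\sup_i\|\theta^i\|$ is square integrable. By Lemma A.1 and Robbins–Siegmund, each $J_j(\theta^i)$ converges almost surely. Let $Y$ be the lexicographically smallest cluster point of the trajectory. It is a measurable function of the trajectory, and $J_j(Y)=\lim_iJ_j(\theta^i)$.

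In both cases, define the martingale $y_i=\mathbb E_iY$ and put $D_i=\|\theta^i-y_i\|^2$. By Lemma A.2 and orthogonality of martingale increments,
$$\mathbb ED_i\le CK_N,\qquad\sum_{i<N}\mathbb E\|y_{i+1}-y_i\|^2\le\mathbb E\|Y\|^2\le CK_N. \tag{8}$$

**Approximate domination.** Iterate Lemma A.1 from $i$ to $N$, using the conditional Fatou lemma when $N=\infty$. With the conditional Jensen inequality, this gives, for every $j$,
$$J_j(y_i)\le\mathbb E_iJ_j(Y)\le J_j(\theta^i)-Z_i,\qquad Z_i=\mathbb E_i\sum_{i\le k<N}\big(\tfrac14\mu_k\|q_k\|^2-\delta_k\big).$$
Average over $j$ with the weights $\alpha_i$. Convexity of $J_{\alpha_i}$ then yields
$$\langle q_i,\theta^i-y_i\rangle\ge J_{\alpha_i}(\theta^i)-J_{\alpha_i}(y_i)-e_i\sqrt{D_i}\ge Z_i-e_i\sqrt{D_i}. \tag{9}$$

**Recursion for the distance.** We have
$$\theta^{i+1}-y_{i+1}=(\theta^i-y_i-\mu_iq_i)-(\mu_i\xi_i+y_{i+1}-y_i).$$
The first bracket is $\mathcal F_i$-measurable, and the second has conditional mean zero. By (9),
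$$\mathbb E_iD_{i+1}\le D_i-\frac{\mu_i}2\,\mathbb E_i\sum_{i\le k<N}\mu_k\|q_k\|^2+\eta_i, \tag{10}$$
where
$$\eta_i=2\mu_i\mathbb E_i\sum_{i\le k<N}\delta_k+2\mu_ie_i\sqrt{D_i}+\mu_i^2\|q_i\|^2+2\mu_i^2\sigma^2+2\mathbb E_i\|y_{i+1}-y_i\|^2 .$$
The expectations of the first term sum to $2\sum_{k<N}S_k\mathbb E\delta_k\le CK_N$. Those of the second sum to at most $C\sqrt{K_N}\sum_{i<N}\mu_i\epsilon_i\le CK_N$. Lemma A.2 and (8) bound the remaining terms. Therefore $\sum_{i<N}\mathbb E\eta_i\le CK_N$. Taking expectations in (10), summing, and exchanging the two sums proves (i).

**Convergence.** In case (ii), Robbins–Siegmund applied to (10) shows that $D_i$ converges almost surely. Lévy's martingale theorem gives $y_i\to Y$ almost surely. Hence $\|\theta^i-Y\|$ converges, and its limit is zero because $Y$ is a cluster point. Dominated convergence gives convergence in mean square.

Finally, $\sum_i\mu_i(\|q_i\|^2+e_i^2)<\infty$ almost surely, while $\sum_i\mu_i=\infty$. So $\|\nabla\mathbf J(\theta^i)\alpha_i\|\le\|q_i\|+e_i$ tends to zero along a subsequence. Along a further subsequence, $\alpha_i\to\lambda\in\Delta$. Thus $\nabla J_\lambda(Y)=0$, and $Y$ minimizes $J_\lambda$. ∎

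The two remaining lemmas serve the negative results.

**Lemma A.4.** *The losses (7) satisfy Assumption 2. Let $(w_i)$ be a martingale with $w_0=0$ and $\mathbb E_i(w_{i+1}-w_i)^2\le\sigma^2\mu_i^2$. Run (2) from $(0,0)$ with $\mu_i\le1/L$, adding the noise $((w_i-w_{i+1})/\mu_i,\,0)$ to both gradients. Then Assumptions 1 and 3 hold.*

*On the event $\sup_i|w_i|\le W$, we have $\theta^i=(w_i,z_i)$ with $|z_i|\le\frac12$. On this event, for all $s\le t$ and either sign,*
$$\big|z_{t+1}\mp\tfrac12\big|\le\exp\Big(-\frac L{40}\sum_{i=s}^t\mu_ih_\pm(w_i)\Big)+\frac L{20}\sum_{i=s}^t\mu_ih_\mp(w_i). \tag{11}$$

*Proof.* An admissible $h$ satisfies $0\le h(w-h'(w))\le h(w)-\frac12h'(w)^2$, so $(h')^2\le2h$. Let $f$ be the bracket in (7), and let $H=h_++h_-\le2$. The function $f$ is coercive and has a Lipschitz gradient. Almost everywhere,
$$8\le f_{ww}\le16,\qquad f_{wz}^2\le(|h_+'|+|h_-'|)^2\le4H,\qquad H/2\le f_{zz}\le14 .$$
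The lower bound on $f_{zz}$ follows from $\cos1>\frac12$ when $|z|<\frac12$, and from $f_{zz}\ge10$ when $|z|>\frac12$. So the Hessian is positive semidefinite with norm at most $16+\sqrt8<20$ almost everywhere. Mollifying $f$ shows that Assumption 2 holds. Assumptions 1 and 3 are immediate.

For $|w|\le W$, the first term of $f$ has $w$-derivative at most $-12$ for $J_1$ and at least $12$ for $J_2$. The other terms contribute at most $4\sqrt2<12$ in absolute value. Both losses have the same $z$-derivative, so the minimum-norm vector is $(0,\partial_zJ_1)$. The first coordinate of $\theta^i$ is therefore $w_i$.

Put $c_i=L\mu_i/20\le1/20$ and $x_i=\frac12-z_i$. Then
$$x_{i+1}=x_i-c_ih_+(w_i)\sin x_i+c_ih_-(w_i)\sin(1-x_i).$$
Since $x/2\le\sin x\le x$ on $[0,1]$, this recursion preserves $[0,1]$, and
$$x_{i+1}\le\big(1-\tfrac12c_ih_+(w_i)\big)x_i+c_ih_-(w_i).$$
Iterating gives (11) for the upper sign. The lower sign is symmetric. ∎

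The last lemma is a discrete form of the known martingale whose modulus at time $t$ is $\sqrt t$.

**Lemma A.5.** *Given $0=\rho_0<\rho_1<\cdots$, there is a martingale $X_i\in\{\pm\rho_i\}$ with $\mathbb E_i(X_{i+1}-X_i)^2=\rho_{i+1}^2-\rho_i^2$.*

*Proof.* Give $X_1$ a fair sign. From $i$ to $i+1$, keep the sign with probability $\frac12(1+\rho_i/\rho_{i+1})$ and reverse it otherwise. Then $\mathbb E_iX_{i+1}=X_i$, and the variance formula follows from $X_i^2=\rho_i^2$. ∎

## B Proof of Theorem 4.1

### Part (a)

Under Assumption 1, $\epsilon_i=0$. With either this assumption or the bias conditions, (4) gives $K_\infty<\infty$. Lemma A.3(ii) applies. ∎

### Part (b)

**Step 1: time blocks.** We find integers $s_1\le t_1<s_2\le t_2<\cdots$ and numbers $\ell_k\in(0,1]$ such that
$$\ell_{k+1}\le\ell_k/4,\qquad \ell_k^2\le\sigma^2\sum_{t_k\le i<s_{k+1}}\mu_i^2,\qquad\sum_k\ell_k^2\sum_{i=s_k}^{t_k}\mu_i=\infty. \tag{12}$$
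If $\sum_i\mu_i^2=\infty$, take $\ell_k=4^{-k}$ and choose $t_k$ and $s_{k+1}$ large enough in turn.

Otherwise $V_i\downarrow0$ and $\sum_i\mu_iV_i=\sum_i\mu_i^2S_i=\infty$. The sets
$$I_m=\{i:\ 4^{-m-1}<V_i/V_0\le4^{-m}\},\qquad m\ge0,$$
are finite integer intervals, and $\sum_m4^{-m}\sum_{i\in I_m}\mu_i=\infty$. This series still diverges over one of the two parities of $m$. List the nonempty intervals of that parity in order as $I_{m_k}=[s_k,t_k]$. Since $m_{k+1}\ge m_k+2$,
$$V_{t_k}-V_{s_{k+1}}\ge\tfrac3{16}V_0\,4^{-m_k}.$$
So (12) holds with $\ell_k^2=\min\{1,\frac3{16}\sigma^2V_0\}\,4^{-m_k}$.

**Step 2: the martingale.** Let $w_i=0$ for $i\le t_1$, and keep $w_i$ constant on each $[s_k,t_k]$. For $t_k\le i\le s_{k+1}$, let $w_i-w_{t_k}$ be a fresh copy of the martingale in Lemma A.5, with squared modulus
$$\ell_k^2\sum_{t_k\le l<i}\mu_l^2\Big/\sum_{t_k\le l<s_{k+1}}\mu_l^2 .$$
By (12), $\mathbb E_i(w_{i+1}-w_i)^2\le\sigma^2\mu_i^2$. On $[s_k,t_k]$, the value $w_i$ belongs to the finite set $\mathcal C_k=\{\sum_{l<k}\pm\ell_l\}$. Moreover,
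$$|w_i-w_{s_k}|\le\sum_{l\ge k}\ell_l\le\tfrac43\ell_k\qquad(i\ge s_k). \tag{13}$$
In particular, $|w_i|\le2$ always, and we take $W=2$.

**Step 3: the bumps.** For $c\in\mathcal C_k$, call $[c-\frac43\ell_k,c+\frac43\ell_k]$ a *hull* of level $k$, and call $[c-\frac12\ell_k,c+\frac12\ell_k]$ its *core*. The level-$(k+1)$ hulls around $c\pm\ell_k$ lie in $c\pm[\frac23\ell_k,\frac43\ell_k]$. So they are disjoint, lie in the hull of $c$, and avoid its core. By induction, all cores of all levels are pairwise disjoint. By (13), $w_i$ avoids every core of level less than $k$ once $i\ge s_k$.

Fix a smooth $\psi$ supported in $[-\frac12,\frac12]$, with $0\le\psi\le1$, $|\psi''|\le1$ and $\psi(0)>0$. Define
$$h_k(w)=\sum_{c\in\mathcal C_k}\ell_k^2\,\psi\big((w-c)/\ell_k\big).$$
Any finite sum of distinct $h_k$ is admissible, because the supports are disjoint. Infinite sums are admissible too, because they converge uniformly together with their first derivatives.

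**Step 4: alternating the pull.** Using (12) and $\ell_k\to0$, choose $k_1\le k_1'<k_2\le k_2'<\cdots$ such that
$$\sum_{k=k_m}^{k_m'}\ell_k^2\sum_{i=s_k}^{t_k}\mu_i\ge m,\qquad \ell_{k_{m+1}}^2\,S_{t_{k_m'}}\le\frac1m .$$
Let $h_+$ be the sum of the $h_k$ over the groups $[k_m,k_m']$ with $m$ even. Let $h_-$ be the same sum with $m$ odd.

Take $m$ even and consider the times $s_{k_m}\le i\le t_{k_m'}$. Since $h_k(w_i)=\ell_k^2\psi(0)$ on $[s_k,t_k]$, the sum of $\mu_ih_+(w_i)$ over these times is at least $m\psi(0)$. Earlier groups contribute nothing to $h_-(w_i)$, by Step 3. Later groups contribute at most $\ell_{k_{m+1}}^2$ in total, by disjointness. So the sum of $\mu_ih_-(w_i)$ is at most $1/m$. For odd $m$ the signs are exchanged.

By (11), on every sample path, $z_{t_{k_m'}+1}$ tends to $\frac12$ along even $m$ and to $-\frac12$ along odd $m$. By (13), $w_i$ has a limit $w_\infty$. So both points $(w_\infty,\pm\frac12)$ are cluster points. The two subsequences of times are deterministic, which also excludes convergence in probability. ∎

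### Part (c)

Let $w_i=-\sigma\sum_{k<i}\mu_kg_k$ with i.i.d. standard normal $g_k$. The noise in Lemma A.4 is then $(\sigma g_i,0)$. Since $a>1/2$, $w_i$ converges almost surely to a nondegenerate normal variable $w_\infty$. Put $\varepsilon'=\varepsilon/3$, and choose $W$ with $\mathbb P(\sup_i|w_i|>W)\le\varepsilon'$. Since $a<2/3$, we can fix $\nu$ with
$$2a-1<2\nu<1-a .$$

**Step 1: averaging.** Let $\psi\ge0$ be smooth, 1-periodic and not identically zero. For a nonzero integer $m$, the normal characteristic function gives a constant $c>0$ such that
$$\mathbb E\Big|\frac1N\sum_{i=N}^{2N-1}e^{2\pi\sqrt{-1}\,mN^\nu w_i}\Big|^2\le\frac1{N^2}\sum_{i,l=N}^{2N-1}\exp\big(-c|i-l|N^{2\nu-2a}\big).$$
The right side tends to zero because $1+2\nu-2a>0$. The Fourier series of $\psi$ converges absolutely, so $\frac1N\sum_{i=N}^{2N-1}\psi(N^\nu w_i)\to\int_0^1\psi>0$ in mean square. Since $1-a-2\nu>0$,
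$$\sum_{i=N}^{2N-1}\mu_iN^{-2\nu}\psi(N^\nu w_i)\to\infty\quad\text{in probability}. \tag{14}$$
Also, $N^\nu w_\infty$ modulo one tends to the uniform law, since its nonconstant Fourier coefficients tend to zero.

**Step 2: the bumps.** For $k\ge1$, choose such a function $\psi_k$ with $\psi_k\le2^{-k}$, $|\psi_k''|\le2^{-k}$, and support $[0,\varepsilon'2^{-k-1}]+\mathbb Z$. Set $h_k(w)=N_k^{-2\nu}\psi_k(N_k^\nu w)$. Choose the integers $N_k$ in turn, so large that:

1. $\sum_{i=N_k}^{2N_k-1}\mu_ih_k(w_i)\ge k$ with probability at least $1-\varepsilon'2^{-k}$;
2. $\mathbb P(w_\infty\in\operatorname{supp}h_k)<\varepsilon'2^{-k}$;
3. for $k\ge2$, with probability at least $1-\varepsilon'2^{-(k-1)}$, we have $h_{k-1}(w_i)=0$ for all $i\ge N_k$;
4. for $k\ge2$, $N_k\ge2N_{k-1}$ and $N_k^{-2\nu}S_{2N_{k-1}}\le1$.

Items 1 and 2 are possible by Step 1. Item 3 follows from item 2 at level $k-1$, because supports are closed and $w_i\to w_\infty$. The functions $h_+=\sum_{k\text{ even}}h_k$ and $h_-=\sum_{k\text{ odd}}h_k$ are admissible.

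With probability at least $1-\varepsilon$, we have $\sup_i|w_i|\le W$ and all the events in items 1 and 3 occur. On this event, consider $\sum_{i=N_k}^{2N_k-1}\mu_ih_l(w_i)$. It is at least $k$ for $l=k$ and is zero for $l<k$. By item 4, its total over $l>k$ is at most $2^{-k}$. By (11), $z_{2N_k}$ tends to $\frac12$ along even $k$ and to $-\frac12$ along odd $k$. ∎

## C Proof of Theorem 4.2

We first prove three facts for the general iteration (1) with $\gamma$-strongly convex losses. Let $\lambda_i$ be an $\mathcal F_i$-measurable minimizer in the definition of $u(\theta^i)$, and let $x_i$ be the minimizer of $J_{\lambda_i}$.

First, $u(\theta^{i+1})\le J_{\lambda_i}(\theta^{i+1})-J_{\lambda_i}(x_i)$. Also, strong convexity gives $u(\theta^i)\le\|\nabla J_{\alpha_i}(\theta^i)\|^2/(2\gamma)$. With Lemma A.1, we obtain
$$U_{i+1}\le U_i-\tfrac14\mu_i\mathbb E\|q_i\|^2+\mathbb E\delta_i,\qquad2\gamma U_i\le\mathbb E(\|q_i\|+e_i)^2. \tag{15}$$
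The factor $\frac14$ becomes $\frac12$ when $e_i=0$.

Second, for $k\ge i$, strong convexity and Lemma A.1 give
$$\tfrac\gamma2\,\mathbb E\|\theta^k-x_i\|^2\le\mathbb E\big[J_{\lambda_i}(\theta^k)-J_{\lambda_i}(x_i)\big]\le U_i+\sum_{l=i}^{k-1}\mathbb E\delta_l .$$
Applying this at $k$ and at $i$ yields
$$\mathbb E\|\theta^k-\theta^i\|^2\le\frac8\gamma U_i+\frac4\gamma\sum_{l\ge i}\mathbb E\delta_l. \tag{16}$$

Third, suppose that $U_i\to0$ and $\sum_l\mathbb E\delta_l<\infty$. By (16), $\theta^i$ has a mean-square limit $\theta^\infty$, and (16) holds for $k=\infty$. The function $u$ is continuous and nonnegative, so Fatou's lemma gives $u(\theta^\infty)=0$ almost surely. Thus $\theta^\infty$ is the unique minimizer of some $J_\lambda$, and it is Pareto optimal. By Robbins–Siegmund, each $J_j(\theta^i)$ converges almost surely, and its limit must be $J_j(\theta^\infty)$. Hence
$$\tfrac\gamma2\|\theta^i-\theta^\infty\|^2\le J_\lambda(\theta^i)-J_\lambda(\theta^\infty)\to0\quad\text{almost surely}.$$

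For update (2) we have $e_i=0$, so (15) gives the recursion in (5). Since $\sum_i\mu_i=\infty$ and $V_0<\infty$, it implies $U_i\to0$. The third fact gives convergence, and (16) gives the second inequality in (5).

For (6), put $t=i+2\kappa$ and multiply the recursion by $t(t-1)$:
$$t(t-1)U_{i+1}\le(t-1)(t-2)U_i+2\kappa\sigma^2/\gamma .$$
Telescoping and using $(t-1)(t-2)\ge i^2$ gives $U_i\le4\kappa^2U_0/i^2+2\kappa\sigma^2/(\gamma i)$. Also $V_i\le4/(\gamma^2i)$. Substituting in (5) proves (6).

For the lower bound, take $n=1$, $\ell=\sigma\sqrt{V_0}$, $J_{1,2}(\theta)=\frac\gamma2(\theta\mp\ell)^2$ and $\theta^0=0$. The minimum-norm vector vanishes on $[-\ell,\ell]$. Take $X_i$ from Lemma A.5 with $\rho_i^2=\sigma^2(V_0-V_i)$, and add the noise $(X_i-X_{i+1})/\mu_i$ to both gradients. Then $\theta^i=X_i$, and $\mathbb E|\theta^i-\theta^\infty|^2=\ell^2-\rho_i^2=\sigma^2V_i$. For the schedule in (6), this is at least $4\sigma^2/(\gamma^2(i+2\kappa))$. ∎

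## D Proof of Theorem 4.3

Put $E_i=M_i-\nabla\mathbf J(\theta^i)$, $m_i=\mathbb E\|E_i\|_F^2\ge\epsilon_i^2$ and $Q_i=\mathbb E\|q_i\|^2$. These moments are finite by induction. By (3),
$$E_{i+1}=\big[(1-\beta_i)E_i+\nabla\mathbf J(\theta^i)-\nabla\mathbf J(\theta^{i+1})\big]+\beta_i\big(\hat G_i-\nabla\mathbf J(\theta^i)\big).$$
The bracket is $\mathcal F_i$-measurable, and the last term has conditional mean zero. Convexity of the squared norm and smoothness give
$$m_{i+1}\le(1-\beta_i)m_i+\frac{rL^2\mu_i^2}{\beta_i}Q_i+r\sigma^2\beta_i^2. \tag{17}$$

**Part (a).** Fix $0<\tau<\min\{2a+b-2,\ 2(a-b)\}$. Put
$$\omega_i=(i+1)^{1-2a+\tau},\qquad A_N=\sum_{i<N}\omega_im_i .$$
We have $\mu_iS_i\asymp(i+1)^{1-2a}$ and $\sum_i\mu_i^2/\omega_i<\infty$. Condition (4) holds because $a>2/3$. By Cauchy–Schwarz, it follows that
$$K_N\le C(1+A_N). \tag{18}$$

Let $\nu_i=\omega_i/\beta_i$. Since $b<1$, we have $\nu_{i+1}/\nu_i=1+o(\beta_i)$. Hence $\nu_{i+1}(1-\beta_i)\le\nu_i-\frac12\omega_i$ for large $i$. Multiplying (17) by $\nu_{i+1}$ gives, for large $i$,
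$$\nu_{i+1}m_{i+1}\le\nu_im_i-\tfrac12\omega_im_i+C(i+1)^{\tau-2(a-b)}\mu_iS_iQ_i+C(i+1)^{1-2a-b+\tau}.$$
The last term is summable. Sum from a large index $i_1$ to $N-1$, and apply Lemma A.3(i) and (18):
$$A_N\le C(i_1)+C\,i_1^{\,\tau-2(a-b)}(1+A_N).$$
Here $C(i_1)$ does not depend on $N$, and $C$ depends on neither $N$ nor $i_1$. The exponent of $i_1$ is negative, so we can make the coefficient of $1+A_N$ at most $\frac12$. Then $\sup_NA_N<\infty$. By (18), $K_\infty<\infty$, and Lemma A.3(ii) applies.

**Part (b).** Put $\Lambda=4\sqrt rL$, so that $\beta_i=\Lambda\mu_i\le1$ and $\mu_i\le1/L$. Let $\Gamma_i=U_i+2m_i/\Lambda$. Combining (15) and (17) gives
$$\Gamma_{i+1}\le\Gamma_i-\mu_i\big(\tfrac18Q_i+m_i\big)+C\mu_i^2. \tag{19}$$
The second inequality in (15) gives $\gamma\Gamma_i\le Q_i+2m_i$. Therefore
$$\Gamma_{i+1}\le\Big(1-\frac2{i+i_0}\Big)\Gamma_i+C\mu_i^2 .$$
Telescoping as in Appendix C shows that $\Gamma_i=O(1/i)$. Summing (19) from $i$ onward then gives $\sum_{l\ge i}\mu_lm_l\le\Gamma_i+CV_i=O(1/i)$. So both $U_i$ and $\sum_{l\ge i}\mathbb E\delta_l$ are $O(1/i)$. The third fact of Appendix C and (16) complete the proof. ∎
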